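# Learning from Noisy Data under Symmetry: Every Copy Doubles the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online kernel regression when the learner sees only $m$ noisy copies of each instance, and an adversary chooses both the examples and the noise distributions. It is known that linear predictors can be learned from two copies, or from one if the noise covariance is given. We determine the general rate of exchange between copies and side information of this kind. If the first $k$ moments of the noise are given, the polynomial kernel of degree $p$ is learnable if and only if $2p\le km$. If the noise is also symmetric, so that $k$ may be taken odd, the condition becomes $2p\le k(2^m-1)$. For the Gaussian kernel and bounded noise, $O(\sqrt T)$ regret requires at least about $\ln T/\ln\ln T$ copies. Symmetry alone reduces this number to its binary logarithm, which is optimal to within one copy.

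## 1 Introduction

A learner whose training instances come from an imprecise instrument has two remedies. It can measure each instance several times, or it can find out something about the errors of the instrument. Both are costly, so it is useful to know how much of one can be replaced by the other.

Cesa-Bianchi, Shalev-Shwartz and Shamir [1] studied the first remedy in an online model, where the noise has mean zero but may otherwise change arbitrarily with the example. They showed that one copy is insufficient, and that kernel predictors can be learned from a random number of copies. Their estimates multiply independent copies, spending one copy per degree. With the squared loss, a polynomial kernel of degree $p$ then costs up to $2p$ copies. In [2] (see also [3]) the same authors turned to the second remedy. They showed that for linear predictors, knowing the covariance replaces the second copy. They also learned Gaussian-kernel predictors satisfying an angle condition from two copies, when the noise is Gaussian and completely known.

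These results raise the question we address here: *how many copies is a given piece of side information worth?* We consider two pieces of information that a known Gaussian distribution supplies, namely low-order moments and symmetry. Working with the squared loss, we treat three settings.

1. **Known moments.** Given the first $k$ moments of the noise, the polynomial kernel of degree $p$ can be learned with regret $O(\sqrt T)$ if $2p\le km$. Otherwise the regret is $\Omega(T)$. The two linear settings of [2] are the boundary cases $(k,m)=(1,2)$ and $(2,1)$.
2. **Known moments and symmetry.** The same dichotomy holds with the condition $2p\le k(2^m-1)$. This is our main result. For example, a kernel of degree 10 needs ten copies when the covariance is known, and three when the noise is also symmetric.
3. **Symmetry alone.** With nothing known about the bounded noise except its symmetry, the full ball of the Gaussian kernel can be learned with regret $O(\sqrt T)$ from about $\log_2(\ln T/\ln\ln T)$ copies, and not from fewer. We also treat general radial kernels and, for polynomial kernels, noise with only a variance bound.

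Several ingredients are classical. The number of observations needed for unbiased estimation was studied by Halmos [7], and uniqueness of unbiased estimators under moment restrictions by Fisher [6]. Tian, Kong and Valiant [10] use the fact that $m$ Bernoulli trials reveal exactly $m$ moments of a latent parameter, which is the mechanism behind the case $k=1$ of Setting 1. Correcting a single copy with known moments is standard in polynomial errors-in-variables regression [4], and multiplying such corrections gives the positive half of Setting 1. When the errors are independent of the instance, two copies can determine the entire instance distribution [8, 5]. That assumption is unavailable here, and our lower bounds show that the conclusion fails too. To our knowledge, the exponential law under symmetry and the matching lower bounds for every $k$ are new.

## 2 Framework and Notation

Let $K$ be a kernel on $\mathbb R^d$ with feature map $\Psi$, and let $\Phi(x)=\Psi(x)\otimes\Psi(x)$, viewed as an operator. Tensors and operators carry the Hilbert–Schmidt norm. We write $\mathrm{Sym}$ for averaging over all permutations of tensor factors.

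The adversary fixes examples $(x_t,y_t)$ with $\|x_t\|\le1$ and $|y_t|\le1$, together with zero-mean noise distributions $\mu_t$ on the unit ball. At round $t$ the learner chooses $w_t$ and then receives
$$\tilde x_{t,i}=x_t+\xi_{t,i},\qquad i=1,\dots,m,$$
where the $\xi_{t,i}$ are independent draws from $\mu_t$. It also receives an independent label $\tilde y_t$ with mean $y_t$ and $\mathbb E\tilde y_t^2\le4$. As in [2], performance is measured on the clean data, by
$$\mathbb E\sum_{t=1}^T(\langle w_t,\Psi(x_t)\rangle-y_t)^2-\min_{\|w\|\le B}\sum_{t=1}^T(\langle w,\Psi(x_t)\rangle-y_t)^2 .$$
We denote the minimax value of this regret by $\mathcal R_T$, and drop the index $t$ when discussing one round.

We say that *$k$ moments are known* if on each round the learner is told $M_l=\mathbb E\,\xi^{\otimes l}$ for all $l\le k$. Thus $k=1$ gives no information beyond the zero mean, and $k=2$ gives the covariance. The noise is *symmetric* if the adversary must choose distributions under which $\xi$ and $-\xi$ have the same law.

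None of our upper bounds depends on $d$. Our lower bounds use one coordinate and noiseless labels, and they hold even if the learner may predict with arbitrary functions.

## 3 Overview of Techniques

The gradient of the loss is $2(\Phi(x)w-y\Psi(x))$. Following [1, 2], we run online gradient descent [11] on an estimate of it. For a kernel of degree $p$, the map $\Phi$ has degree $2p$. The problem is therefore to find the largest degree that $m$ copies can estimate, and to show that learning fails beyond it.

### 3.1 "Doubling" Estimates

Take $d=1$ and symmetric noise of unknown variance $\sigma^2$. Two copies already give an unbiased estimate of a cube:
$$\mathbb E\big[\tfrac32\tilde x_1\tilde x_2^2-\tfrac12\tilde x_2^3\big]=\tfrac32x(x^2+\sigma^2)-\tfrac12(x^3+3x\sigma^2)=x^3 .$$
In general, suppose the earlier copies estimate $1,x,\dots,x^{a-1}$. Multiplying these estimates by powers of a new copy gives $a$ biased estimates of $x^n$, which we can combine to cancel $a-1$ unknown moments. Under symmetry only every second moment is unknown, so $n$ can be about $2a$.

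There is also a direct way to see the number $2^m$. Consider the sums
$$\pm\tilde x_1\pm2\tilde x_2\pm\dots\pm2^{m-1}\tilde x_m .$$
Their means form an arithmetic progression of $2^m$ multiples of $x$, while their noise terms all have the same distribution. A finite difference along this progression removes the noise in expectation.

### 3.2 "Invisible" Differences

For the lower bounds we perturb the data distribution without changing the distribution of the observations. Let $d=1$, and let $\Delta$ be a finitely supported signed measure on admissible pairs $(x,\mu)$, all of which produce the same side information. We call $\Delta$ an *invisible difference of order $n$ and step $h$* if
$$\sum_{x,\mu}\Delta(x,\mu)\,(\delta_x*\mu)^{\otimes m}=0\tag{1}$$
and, for every function $\phi$,
$$\sum_{x,\mu}\Delta(x,\mu)\,\phi(x)=\sum_{j=0}^n(-1)^{n-j}\binom nj\phi(jh).\tag{2}$$
We write $\|\Delta\|=\sum|\Delta(x,\mu)|$. Such a perturbation changes the $n$-th moment of the instances, and the learner cannot detect it.

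For symmetric noise, the idea is to pick a subset $S$ of the cube $\{\pm1\}^m$, take $|S|$ as the instance, and take $-\sum_{\epsilon\in S}\epsilon$ as the vector of $m$ errors. Adding the all-ones vector to $S$ leaves every observation unchanged. Hence the parity of $|S|$ is hidden, which leads to an invisible difference of order $2^m$. Holding $k$ moments fixed as well takes more work, and we do it by repeated division of generating functions.

## 4 Setting 1: Known Moments

We state the estimation lemma for an arbitrary pattern of known moments, since it also serves the next section.

**Lemma 1.** *Let $U=\{u(1)<u(2)<\cdots\}$ be an infinite set of integers greater than one, and suppose $M_l$ is known for every $l\notin U$. Define*
$$a_0=1,\qquad a_i=u(a_{i-1}).$$
*For every $n<a_m$ there is an unbiased estimate of $x^{\otimes n}$ from $m$ copies, whose norm is bounded by a constant depending only on $U$ and $m$.*

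All our upper bounds use the following algorithm, with different estimates plugged in.

> **Algorithm 1** Kernel Regression from $m$ Noisy Copies
>
> PARAMETERS: $\eta,B$. INITIALIZE: $w_1=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $\tilde x_{t,1},\dots,\tilde x_{t,m}$, $\tilde y_t$ and the side information.
> 2. From the copies, form estimates $\hat\Psi_t$ of $\Psi(x_t)$ and $\hat\Phi_t$ of $\Phi(x_t)$.
> 3. Let $\tilde\nabla_t=2(\hat\Phi_tw_t-\tilde y_t\hat\Psi_t)$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\eta\tilde\nabla_t$ on the ball of radius $B$.

**Lemma 2.** *Suppose that on every round, both estimates have bias of norm at most $\beta$ and expected squared norm at most $\Gamma^2$. With $\eta=B/(2(B+2)\Gamma\sqrt T)$, the regret of Algorithm 1 is at most $4B(B+1)(\Gamma\sqrt T+\beta T)$.*

When $k$ moments are known, $u(a)=a+k$, so $a_m=km+1$. This value is exact.

**Theorem 1.** *Let $K(x,x')=(1+\langle x,x'\rangle)^p$, and suppose $k\ge1$ moments are known. If $2p\le km$, then $\mathcal R_T=O(\sqrt T)$. If $2p>km$, then $\mathcal R_T=\Omega(T)$. The constants depend only on $p,k,m,B$.*

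In particular, the single-copy result of [2] for known covariance does not extend even to quadratic kernels.

## 5 Setting 2: Known Moments and Symmetry

Now suppose the noise is also symmetric. Its odd moments vanish, so we may take $k$ odd. Symmetry alone corresponds to $k=1$, and symmetry with known covariance to $k=3$. The unknown moments have orders $k+1,k+3,\dots$, so in Lemma 1
$$u(a)=2a+k-1,\qquad a_m=k(2^m-1)+1 .$$

**Theorem 2.** *Let $K(x,x')=(1+\langle x,x'\rangle)^p$. Suppose the noise is symmetric and $k$ moments are known, with $k$ odd. Then*
$$\mathcal R_T=\begin{cases}O(\sqrt T)&\text{if }2p\le k(2^m-1),\\ \Omega(T)&\text{if }2p>k(2^m-1).\end{cases}$$
*The constants depend only on $p,k,m,B$.*

Theorems 1 and 2 are proved together in Appendix C. They give the following exact numbers of copies for sublinear regret.

| Side information | Condition | $p=1$ | $p=2$ | $p=4$ | $p=10$ | $p=100$ |
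|---|---|---|---|---|---|---|
| Zero mean only | $2p\le m$ | 2 | 4 | 8 | 20 | 200 |
| Covariance | $2p\le 2m$ | 1 | 2 | 4 | 10 | 100 |
| Symmetry | $2p\le 2^m-1$ | 2 | 3 | 4 | 5 | 8 |
| Both | $2p\le 3(2^m-1)$ | 1 | 2 | 2 | 3 | 7 |

For linear predictors, symmetry saves nothing. For high degrees it is worth far more than the covariance, which then saves at most two further copies.

## 6 Setting 3: Symmetry Alone

For non-polynomial kernels we must control how the estimates grow with the degree. The signed sums of Section 3.1 achieve this. Given $1\le n<2^m$, choose $r$ with $2^{r-1}\le n<2^r$. For $0\le j\le n$, write $j=\sum_{i=1}^r j_i2^{i-1}$ in binary and set
$$v_j=\sum_{i=1}^r\big(j_i-\tfrac12\big)2^{i-1}\tilde x_i .$$
For a map $Q$ from $\mathbb R^d$ to a Hilbert space, define
$$\hat Q=\frac1{n!}\sum_{j=0}^n(-1)^{n-j}\binom njQ(v_j).\tag{3}$$

**Lemma 3.** *If the noise is symmetric, $v_j$ has the same distribution as $v_0+jx$. If $Q$ is a homogeneous polynomial of degree $n$, then $\mathbb E\hat Q=Q(x)$ and $\|\hat Q\|\le(4e)^n\sup_{\|v\|\le1}\|Q(v)\|$.*

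We apply (3) to each Taylor term of $\Psi$ and $\Phi$ of degree below $2^m$.

**Theorem 3.** *Let $K(x,x')=\exp(-\|x-x'\|^2/s^2)$, let the noise be symmetric, and put $N=2^m$. There are $c,C>0$, depending only on $s$ and $B$, such that for all $m,T\ge1$,*
$$T\Big(\frac cN\Big)^{N/2}\ \le\ \mathcal R_T\ \le\ C\sqrt T+T\Big(\frac CN\Big)^{N/2}.$$
*If the noise is only required to have mean zero, the lower bound holds with $N$ equal to the smallest even integer greater than $m$.*

To read off the number of copies, let $\ell_T=\ln T/\ln\ln T$ and fix $\varepsilon\in(0,1/3)$. Under symmetry, substitution gives
$$2^m\ge(1+\varepsilon)\ell_T\ \Longrightarrow\ \mathcal R_T=O(\sqrt T),\qquad 2^m\le(1-\varepsilon)\ell_T\ \Longrightarrow\ \mathcal R_T\ge T^{(1+\varepsilon)/2-o(1)} .$$
At most one integer $m$ falls between the two conditions. Without symmetry, regret $O(\sqrt T)$ requires $m\ge(1-o(1))\ell_T$. Theorem 3 complements the two-copy result of [2], which concerns a single known Gaussian distribution. It shows that no fixed number of copies works for all symmetric distributions.

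For polynomial kernels, the number of copies does not depend on the noise being bounded. A variance bound, as in the first setting of [2], is enough for sublinear regret.

**Theorem 4.** *Let $K(x,x')=(1+\langle x,x'\rangle)^p$, and allow any symmetric noise with $\mathbb E\|\xi\|^2\le1$. If $2p\le2^m-1$, then $\mathcal R_T=O(T^{1-1/(2p+1)})$. Otherwise $\mathcal R_T=\Omega(T)$.*

We do not claim that the exponent in this upper bound is optimal.

### 6.1 Extension to General Radial Kernels

By Schoenberg's theorem [9], a continuous radial kernel that is positive definite in every dimension and satisfies $K(x,x)=1$ has the form
$$K(x,x')=\int_{[0,\infty)}e^{-\lambda\|x-x'\|^2/2}\,d\pi(\lambda)\tag{4}$$
for a probability measure $\pi$. We borrow from [2] the idea of truncating this integral. Here the truncation level can double with each copy, which lets us compete with the ball of $K$ itself.

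**Theorem 5.** *For the kernel (4), symmetric noise on the unit ball, and $N=2^m$,*
$$\mathcal R_T\le4B(B+1)\Big(9^N\sqrt T+2T\big(2^{-N}+\sqrt{\pi\{\lambda>N/(16e)\}}\big)\Big).$$

Taking the largest $m$ with $9^N\le T^{1/4}$ shows that every such kernel can be learned with regret $o(T)$ from at most $\log_2\ln T$ copies. For $K(x,x')=(1+\|x-x'\|^2)^{-1}$, a rescaling of the case study in [2], the measure $\pi$ has an exponential tail. The regret is then $O(T^{1-\gamma})$ for an absolute constant $\gamma>0$.

## A Proof of Lemma 1

For $n<a_i$ we construct an unbiased estimate $E_{i,n}$ of $x^{\otimes n}$ from the first $i$ copies. We use induction on $i$, and for fixed $i$ on $n$. Put $E_{i,0}=1$, which also settles $i=0$.

Let $i\ge1$ and $1\le n<u(a_{i-1})$. The set $L=\{0\}\cup(U\cap[1,n])$ has size $q\le\min\{a_{i-1},n+1\}$. Writing $(y)_j$ for the falling factorial, we have
$$\binom{n-j}{l}=\binom nl\frac{(n-l)_j}{(n)_j},\qquad 0\le j<q,\quad l\in L .$$
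Since $(y)_j$ is monic of degree $j$ in $y$, the determinant of this $q\times q$ matrix is a nonzero multiple of the Vandermonde determinant of the distinct numbers $n-l$. Hence there are $c_0,\dots,c_{q-1}$ such that the numbers $\gamma_l=\sum_jc_j\binom{n-j}l$ satisfy $\gamma_0=1$ and $\gamma_l=0$ for $l\in U\cap[1,n]$.

The estimate $E_{i-1,j}$ exists for $j<q$ and is independent of $\tilde x_i$. By the binomial theorem,
$$\mathbb E\,\mathrm{Sym}\sum_{j<q}c_jE_{i-1,j}\otimes\tilde x_i^{\otimes(n-j)}=x^{\otimes n}+\sum_{l\in[1,n]\setminus U}\gamma_l\,\mathrm{Sym}\big(M_l\otimes x^{\otimes(n-l)}\big).$$
All the moments on the right are known. Therefore
$$E_{i,n}=\mathrm{Sym}\Big(\sum_{j<q}c_jE_{i-1,j}\otimes\tilde x_i^{\otimes(n-j)}-\sum_{l\in[1,n]\setminus U}\gamma_l\,M_l\otimes E_{i,n-l}\Big)$$
is unbiased. The norm bound follows by the same induction, because $\|\tilde x_i\|\le2$, $\|M_l\|\le1$, and $\mathrm{Sym}$ is a contraction. ∎

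## B Proof of Lemma 2

The analysis of [11] gives, for arbitrary vectors $\tilde\nabla_t$ and any $\|w\|\le B$,
$$\sum_t\langle\tilde\nabla_t,w_t-w\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\tilde\nabla_t\|^2 .$$
By Minkowski's inequality and the independence of $\tilde y_t$ from the copies, $\mathbb E\|\tilde\nabla_t\|^2\le4(B+2)^2\Gamma^2$. The right-hand side thus has expectation at most $2B(B+2)\Gamma\sqrt T$.

Given the past, the mean of $\tilde\nabla_t$ is within $2(B+1)\beta$ of the true gradient. Since $\|w_t-w\|\le2B$, passing to true gradients costs at most $4B(B+1)\beta T$. Convexity of the loss completes the proof. ∎

## C Proof of Theorems 1 and 2

### C.1 Auxiliary Lemmas

The first lemma turns an invisible difference into regret. Like the impossibility proof of [1], it uses two indistinguishable data distributions.

**Lemma 4.** *Let $\Delta$ be an invisible difference. Let $f,g$ have RKHS norm at most $R$, where $R\ge1$, and suppose $|f|,|g|\le1$ at the instances in the support of $\Delta$. Put $\tau=\|\Delta\|^{-1}\sum\Delta(x,\mu)f(x)g(x)$. Then*
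$$\mathcal R_T\ge\frac{\min\{1,B\}^2\,\tau^2}{16R^2}\,T .$$

**Proof.** Rescale so that $\|\Delta\|=1$, and let $\alpha=\min\{1,B\}/(2R)$. For $\sigma=\pm1$, define $P_\sigma$ on triples $(x,\mu,y)$ as the sum of two parts:

- mass $\frac12(|\Delta|+\sigma\Delta)(x,\mu)$ at $(x,\mu,0)$;
- mass $\frac12|\Delta|(x,\mu)$ at $(x,\mu,2\alpha f(x))$.

Taking total masses in (1) gives $\sum\Delta=0$, so $P_\sigma$ is a probability distribution. The adversary picks $\sigma$ uniformly and draws all rounds independently from $P_\sigma$.

By (1), the joint distribution of the copies, the label and the side information does not depend on $\sigma$. The learner's predictor at each round is therefore independent of $\sigma$ and the current example. The risk of a function $\phi$ under $P_\sigma$ is
$$L_\sigma(\phi)=L^*+\sum|\Delta|\,(\phi-\alpha f)^2+\frac\sigma2\sum\Delta\,\phi^2,\qquad L^*=\alpha^2\sum|\Delta|f^2 .$$
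Averaging over $\sigma$ shows that the learner's expected loss is at least $L^*$ on every round.

Now take $\phi_\sigma=\alpha f-\sigma\alpha\tau g/2$. Since $|\tau|\le1$, its norm is at most $\frac32\alpha R\le B$. Moreover,
$$\mathbb E_\sigma L_\sigma(\phi_\sigma)\le L^*+\frac{\alpha^2\tau^2}4-\frac{\alpha^2\tau^2}2 .$$
The expected regret is thus at least $T\alpha^2\tau^2/4$, and the same holds for some fixed sequence. ∎

To construct invisible differences, we identify a Laurent polynomial $\sum_jc_jz^j$ with the signed measure $\sum_jc_j\delta_j$ on $\mathbb Z$, and similarly in $m$ variables. Products then correspond to convolutions. We treat both settings at once with the following notation, where $S\subseteq[m]$.

| | $\theta$ | $\kappa$ | $b$ | $P_S(X)$ |
|---|---|---|---|---|
| Setting 1 | $z-1$ | $k$ | 1 | $X-\prod_{i\in S}z_i$ |
| Setting 2 | $z+z^{-1}-2$ | $(k-1)/2$ | 2 | $\prod_{\epsilon\in\{\pm1\}^S}\big(X-\prod_{i\in S}z_i^{\epsilon_i}\big)$ |

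Write $\theta_i$ for $\theta$ in the variable $z_i$, and let $\mathcal A=\mathbb R+\theta^{\kappa+1}\mathbb R[\theta]$. In both settings, the numbers of Lemma 1 satisfy $a_{j+1}=b(a_j+\kappa)$, and $\theta^{\kappa+1}$ vanishes to order $k+1$ at $z=1$.

The polynomial $P_S$ is monic in $X$, and its coefficients are polynomials in $(\theta_i)_{i\in S}$. In Setting 2 this holds because they are invariant under each substitution $z_i\mapsto1/z_i$. We have $P_\emptyset=X-1$, and setting $z_i=1$ shows that
$$P_S\equiv P_{S\setminus\{i\}}^{\,b}\pmod{\theta_i}\qquad\text{for }i\in S.\tag{5}$$

**Lemma 5.** *For every $n\ge a_m$ there is a polynomial $F(X)=\sum_jC_jX^j$ with coefficients $C_j\in\mathcal A^{\otimes m}$, such that $F(z_1\cdots z_m)=0$, and $F(X)=(X-1)^n$ when $z_1=\dots=z_m=1$.*

**Proof.** By induction on $|S|$, we construct polynomials $R_S$ in $X$ and $(\theta_i)_{i\in S}$ with two properties:

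- $R_S$ is divisible by $\prod_{i\in S}\theta_i^{\kappa+1}$;
- $F_S=\sum_{S'\subseteq S}R_{S'}$ is divisible by $P_S^{\,a_{m-|S|}}$.

Since $n\ge a_m$, we can start with $R_\emptyset=(X-1)^n$.

For $S\ne\emptyset$, let $a=a_{m-|S|}$ and $G=\sum_{S'\subsetneq S}R_{S'}$. Define $-R_S$ as the remainder of $G$ on division, in the variable $X$, by the monic polynomial $P_S^a$. The second property is then immediate.

For the first, fix $i\in S$. Every term of $G-F_{S\setminus\{i\}}$ is an $R_{S'}$ with $i\in S'$, so this difference is divisible by $\theta_i^{\kappa+1}$. By induction and (5), $F_{S\setminus\{i\}}$ is divisible by
$$P_{S\setminus\{i\}}^{\,b(a+\kappa)}=(P_S+\theta_iH)^{a+\kappa}$$
for some polynomial $H$. Each term of the binomial expansion contains either $P_S^a$ or $\theta_i^{\kappa+1}$. Hence $G=P_S^aG_1+\theta_i^{\kappa+1}G_2$ for some polynomials $G_1,G_2$, and the remainder of $G$ is $\theta_i^{\kappa+1}$ times that of $G_2$. This holds for every $i\in S$, and the $\theta_i$ are independent variables, so the first property follows.

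Take $F=F_{[m]}$. By the first property, its coefficients lie in $\mathcal A^{\otimes m}$, and it reduces to $R_\emptyset$ when all $z_i=1$. By the second, it is divisible by $P_{[m]}$, which vanishes at $X=z_1\cdots z_m$. ∎

It remains to express this identity in terms of independent copies of genuine noise distributions. We use the polarization identity: for probability measures $\nu_1,\dots,\nu_m$,
$$\mathrm{Sym}(\nu_1\otimes\dots\otimes\nu_m)=\sum_{\emptyset\ne J\subseteq[m]}\frac{(-1)^{m-|J|}|J|^m}{m!}\Big(\frac1{|J|}\sum_{i\in J}\nu_i\Big)^{\otimes m}.\tag{6}$$
Its coefficients sum to one, and their absolute values sum to at most $2^mm^m/m!\le(2e)^m$.

**Lemma 6.** *In both settings, for every $n\ge a_m$ there is an invisible difference of order $n$ and some step $h>0$.*

**Proof.** Let $\mu_0$ be uniform on $\{-k,\dots,k\}$. Let $\mathcal M$ be the convex set of finitely supported distributions on $\mathbb Z$ that have the same first $k$ moments as $\mu_0$ and, in Setting 2, are symmetric.

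We first show that $\mu_0\mathcal A\subseteq\operatorname{span}\mathcal M$. An element of $\mu_0\mathcal A$ is a multiple of $\mu_0$ plus a signed measure $\nu$ whose moments of orders $0,\dots,k$ vanish. The positive and negative parts $\nu^\pm$ therefore agree in these moments. Solving a Vandermonde system gives a signed measure $\psi$ on $\{-k,\dots,k\}$ that shares them too. In Setting 2 the measures $\nu^\pm$ are symmetric, and we average $\psi$ with its reflection. For small $\varepsilon>0$, both measures $\mu_0+\varepsilon(\nu^\pm-\psi)$ belong to $\mathcal M$. Their difference is $\varepsilon\nu$, which proves the inclusion.

Now take $F$ from Lemma 5, and let $\Lambda_j$ be the signed measure on $\mathbb Z^m$ corresponding to $C_j\prod_i\mu_0(z_i)$. Its total mass is $(-1)^{n-j}\binom nj$. The identity $F(z_1\cdots z_m)=0$ gives
$$\sum_j\delta_{(j,\dots,j)}*\Lambda_j=0,$$
and this remains true if each $\Lambda_j$ is replaced by $\mathrm{Sym}\,\Lambda_j$.

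By the inclusion above, $\Lambda_j$ is a linear combination of products of members of $\mathcal M$. By (6) and the convexity of $\mathcal M$, we can write $\mathrm{Sym}\,\Lambda_j=\sum_{\mu\in\mathcal M}\Delta(j,\mu)\mu^{\otimes m}$ as a finite sum. This $\Delta$ satisfies (1), and comparing total masses gives (2) with step one. Finally, multiply all instances and noise values by an $h>0$ small enough to place them in $[-1,1]$. The rescaled noise distributions have mean zero and share their first $k$ moments. ∎

### C.2 Proof of the Theorems

In both theorems, the stated condition for learnability is $2p<a_m$.

Suppose it holds, and use the feature map $\Psi(x)=\bigoplus_{j\le p}\binom pj^{1/2}x^{\otimes j}$. Every block of $\Psi(x)$ and $\Phi(x)$ is a constant multiple of some $x^{\otimes n}$ with $n\le2p$. Lemma 1 provides bounded unbiased estimates of these blocks, and Lemma 2 with $\beta=0$ gives regret $O(\sqrt T)$.

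Suppose instead that $2p\ge a_m$. Take $\Delta$ of order $2p$ from Lemma 6, and apply Lemma 4 with $f(x)=g(x)=x^p$ and $R=1$. By (2), $\tau=(2p)!\,h^{2p}/\|\Delta\|>0$. This does not depend on $T$, so the regret is $\Omega(T)$. ∎

## D Proof of Lemma 3

We have
$$v_j=\Big(j-\frac{2^r-1}2\Big)x+\sum_{i=1}^r\big(j_i-\tfrac12\big)2^{i-1}\xi_i .$$
Changing $j$ only changes signs in the last sum. The $\xi_i$ are independent and symmetric, so the distribution of that sum does not depend on $j$. This proves the first claim, and it gives
$$\mathbb E\hat Q=\mathbb E\Big[\frac1{n!}\sum_{j=0}^n(-1)^{n-j}\binom njQ(v_0+jx)\Big].\tag{7}$$
If $Q$ is homogeneous of degree $n$, then $j\mapsto Q(v_0+jx)$ is a polynomial of degree at most $n$ in which $j^n$ has coefficient $Q(x)$. The bracket therefore equals $Q(x)$. The norm bound follows from $\|v_j\|\le2^r-1\le2n$ and $2^n(2n)^n/n!\le(4e)^n$. ∎

## E Proof of Theorem 3

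Let $\lambda=2/s^2$, and use the standard feature map
$$\Psi(x)=e^{-\lambda\|x\|^2/2}\bigoplus_{j\ge0}\sqrt{\lambda^j/j!}\;x^{\otimes j}.\tag{8}$$

### E.1 Upper Bound

Write $\Psi=\sum_n\Psi_n$ and $\Phi=\sum_n\Phi_n$, with terms that are homogeneous polynomials of degree $n$. For $\|x\|\le1$, the map $\zeta\mapsto\Psi(\zeta x)$ extends to an entire function with values in the complexified feature space. By (8) its norm is at most $e^{\lambda|\zeta|^2}$, and the corresponding bound for $\Phi$ is $e^{2\lambda|\zeta|^2}$. Cauchy's estimate on the circle $|\zeta|^2=n/(4\lambda)$ gives, for $n\ge1$,
$$\|\Psi_n(x)\|,\ \|\Phi_n(x)\|\le b_n:=(4e\lambda/n)^{n/2}.\tag{9}$$

The constant terms are known and have norm one. Estimate the terms of degrees $1,\dots,N-1$ by (3), and discard the rest. By Lemma 3, the hypotheses of Lemma 2 hold with
$$\Gamma=1+\sum_{1\le n<N}(4e)^nb_n,\qquad\beta=\sum_{n\ge N}b_n.\tag{10}$$
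The series $\sum_n(4e)^nb_n$ converges, so $\Gamma$ is bounded independently of $m$. If $N\ge16e\lambda$, then
$$\beta\le\sum_{n\ge N}(4e\lambda/N)^{n/2}\le2(4e\lambda/N)^{N/2}.$$
The finitely many smaller values of $N$ are covered by enlarging $C$.

### E.2 Lower Bound

We need an invisible difference with explicit size. Let $\rho=\min\{1,s\}/4$ and $h=\rho/N$. For $S\subseteq\{\pm1\}^m$, put
$$x_S=h|S|,\qquad\xi_S=-h\sum_{\epsilon\in S}\epsilon\ \in[-1,1]^m .$$
Adding the all-ones vector $\mathbf 1$ to $S$, or removing it, changes the parity of $|S|$ and preserves $x_S\mathbf 1+\xi_S$. Hence
$$\sum_S(-1)^{|S|}\,\delta_{x_S\mathbf 1+\xi_S}=0.\tag{11}$$
Sign changes and permutations of the coordinates permute the subsets of each given size. Averaging over these operations gives
$$\sum_{|S|=j}\delta_{\xi_S}=\sum_{|S|=j}\mathrm{Sym}(\nu_{S,1}\otimes\dots\otimes\nu_{S,m}),$$
where $\nu_{S,i}$ is uniform on $\{\pm(\xi_S)_i\}$. Expand the right-hand side by (6) and substitute into (11). All the resulting noise distributions are symmetric. There are $\binom Nj$ subsets of size $j$, and $N$ is even, so we obtain an invisible difference of order $N$ and step $h$. Its instances lie in $[0,\rho]$, and
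$$\|\Delta\|\le2^N(2e)^m\le(4e)^N .$$

Next we choose the functions for Lemma 4. Let $p=N/2$ and
$$f(x)=x^pe^{-\lambda x^2/2},\qquad g(x)=f(x)\sum_{l=0}^N\frac{(\lambda x^2)^l}{l!}.$$
On $[0,\rho]$ we have $\lambda x^2\le1/8$, so $|f|,|g|\le\rho e^{1/16}\le1$. By (8), the function $x^je^{-\lambda x^2/2}$ has RKHS norm at most $\sqrt{j!/\lambda^j}$. The multinomial bound $(p+2l)!\le3^{p+2l}p!\,(l!)^2$ then gives
$$\|f\|,\ \|g\|\le\sqrt{p!/\lambda^p}\,\sum_{l=0}^N3^{(p+2l)/2}.$$
We may therefore take $R^2=C_1^NN^{N/2}$, where $C_1\ge1$ depends only on $s$.

Taylor's theorem gives $0\le1-e^{-y}\sum_{l\le N}y^l/l!\le y^{N+1}$ for $y\ge0$. Thus $|f(x)g(x)-x^N|\le\rho^N8^{-N-1}$ on $[0,\rho]$, and (2) yields
$$\sum\Delta\,fg\ \ge\ N!\,h^N-2^N\rho^N8^{-N-1}\ \ge\ (\rho/e)^N-\tfrac18(\rho/4)^N\ \ge\ \tfrac12(\rho/e)^N .$$
So $\tau\ge\frac12\big(\rho/(4e^2)\big)^N$, and Lemma 4 gives $\mathcal R_T\ge T(c/N)^{N/2}$.

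Finally, drop symmetry and let $N$ be the smallest even integer above $m$. As in [10], let each copy of $x\in[0,\rho]$ be a Bernoulli variable with mean $x$. The joint distribution of the copies is a polynomial of degree $m<N$ in $x$. The weights $(-1)^j\binom Nj$ at the instances $j\rho/N$ therefore form an invisible difference with $\|\Delta\|=2^N$. The rest of the argument is unchanged. ∎

## F Proof of Theorem 4

The lower bound is contained in Theorem 2. For the upper bound, as in Appendix C.2, it suffices to estimate $x^{\otimes n}$ for $1\le n\le2p$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and to zero on $[4,\infty)$. For $L\ge4p$, apply (3) to
$$Q_L(v)=\chi(\|v\|^2/L^2)\,v^{\otimes n}.$$
Minkowski's inequality gives $\mathbb E\|v_j\|^2\le4n^2$. Since $\|Q_L(v)\|\le(2L)^{n-1}\|v\|$, we have $\mathbb E\|\hat Q_L\|^2=O(L^{2n-2})$.

For the bias we use (7), whose proof did not need bounded noise. The map $Q_1$ is supported in the ball of radius 2. By the Leibniz and chain rules, its $n$-th derivative in any direction of norm at most one is bounded by a constant depending only on $n$ and $\chi$. The same bound holds for $Q_L(v)=L^nQ_1(v/L)$. An $n$-th finite difference is an average of $n$-th derivatives, so the bracket in (7) is bounded uniformly in $v_0$, $L$ and $d$.

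When $\|v_0\|\le L/2$, all the points $v_0+jx$ lie in the ball of radius $L$, and the bracket equals $x^{\otimes n}$. By Markov's inequality, the complementary event has probability $O(L^{-2})$. The bias is therefore $O(L^{-2})$.

Lemma 2 now gives regret $O(L^{2p-1}\sqrt T+T/L^2)$, and we take $L=4p\,T^{1/(4p+2)}$. ∎

## G Proof of Theorem 5

Let $\Psi^\lambda$ denote the map (8). Then $\Psi(x)=(\Psi^\lambda(x))_\lambda$, with the $L^2(\pi)$ norm, is a feature map for (4). Let $\Psi'$ be obtained by setting the components with $\lambda>N/(16e)$ to zero, and let $\Phi'=\Psi'\otimes\Psi'$. With $\omega=\sqrt{\pi\{\lambda>N/(16e)\}}$, we have
$$\|\Psi(x)-\Psi'(x)\|=\omega,\qquad\|\Phi(x)-\Phi'(x)\|\le2\omega .$$

The argument for (9) applies to $\Psi'$ and $\Phi'$ with $N/(16e)$ in place of $\lambda$, giving $b_n=(N/(4n))^{n/2}$. Estimate these two maps as in Appendix E.1. Using $(N/n)^n\le e^N$ in (10), we get
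$$\Gamma\le e^{N/2}\sum_{0\le n<N}(2e)^n\le9^N,\qquad\sum_{n\ge N}b_n\le2^{1-N}.$$
As estimates of $\Psi$ and $\Phi$, they have bias at most $2^{1-N}+2\omega$. Lemma 2 completes the proof. ∎
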